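# Reputation Laundering and the Cost of Unbounded Reports in Bounded-Regret Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kutty and Sami studied a learner that receives reports in sequence from $N$ identities, at most $n$ of them honest. The learner forecasts each item's parameter by a member of a conjugate family, and then sees that parameter. Under boundedness assumptions, their prediction market has regret $O(W)$ over any number of items, where $W=n\log(eN/n)$. They asked how essential their bound on the range is. We show that without it this rate can be out of reach for every algorithm. For exponential data, a known Gamma prior of fixed shape $a$, and arbitrary participation, we determine the minimax regret to within a factor $O(\log W)$. For large $n$ and $N\ge n^5$, it is $(nW)^{1/(1+a)}+W$. When $a<1$ this is superlinear in $n$, and the exponent tends to 2 as the prior becomes vague. The lower bound comes from an attack in which one identity passes on the data of hidden honest agents and then lies once. The upper bound comes from a pair of markets that censor reports instead of weighting them.

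## 1 Introduction

A learner that takes data from anonymous sources must decide whom to trust. When reports arrive in sequence, there is an appealing test. An honest report contains information that no earlier report contained, whereas an attacker can only reuse what has already been said. Prediction markets apply this test by paying each trader for improving the current forecast.

[Kutty and Sami, 2011] turned this idea into a regret bound. Suppose that at most $n$ of $N$ identities are honest, and write
$$W=n\log(eN/n).$$
With initial reputations $\log(n/N)$, their Theorem 7 gives regret $O(W)$, independently of the number of items. It assumes bounded ranges for the sufficient statistic and the parameter, together with a variance condition, and its constant depends on these bounds. They close by asking how essential the range bound is, and what a non-informative prior would do to the results.

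In this paper, we show that removing the range bounds can change the power of $n$ in the regret. Take exponentially distributed data with a known Gamma prior of fixed shape $a$ on the rate, so that both the data and the parameter are unbounded. As in their model, forecasts must belong to the conjugate family. For large $n$ and $N\ge n^5$, the optimal regret is
$$(nW)^{1/(1+a)}+W,$$
up to a factor $O(\log W)$. If $N$ is also polynomial in $n$, this is $n^{\max\{1,\,2/(1+a)\}}$ up to logarithms. Thus regret stays bounded as the number of items grows, but for $a<1$ no algorithm has regret $n\cdot\operatorname{polylog}N$. We also prove an $\Omega(n^2)$ lower bound for unit-variance normal data with prior variance $n^2$ and $30n^5$ identities.

The cause is that the learner cannot always tell whether a report is new. An attacker can hide a few honest newcomers in a crowd of guessers, and have one *front* identity restate their data. The front's record then has exactly the distribution of an honest record. We call this *reputation laundering*. About $n$ honest agents can sustain one front for about $n$ items, and the front can be any one of about $n$ identities. So a single lie may fall on any of about $n^2$ items. Forecasts in the conjugate family must pay heavily to insure all of them.

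Section 1.1 reviews earlier work and Section 2 fixes the model. Section 3 gives the attack for a general family, and Section 4 gives the algorithm. Section 5 derives the regret bounds, and Section 6 lists what remains open. Proofs are in Appendix A and notation is collected in Appendix B.

### 1.1 Related Work

Our model is the revealed parameter model of [Kutty and Sami, 2011]. We reuse their logistic reputations and their division of regret into damage and information loss. We also reuse their observation that an earlier attack cannot lower an honest trader's expected gain. [Abernethy et al., 2014] develop exponential family markets further, including markets with budget-limited traders.

The closest lower bound is that of [Resnick and Sami, 2008]. They show that resisting manipulation costs, per honest rater, an amount of information logarithmic in the number of false identities. Summing such costs gives a bound linear in $n$. We know of no earlier superlinear bound in this model. [Christiano, 2016] gives manipulation-resistant guarantees for users deciding whether to interact. [Bara, 2026] shows that copied and independent evidence cannot in general be told apart from reports alone. Our attack also has to survive the disclosure of the true parameter.

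[Neyman and Roughgarden, 2023] handle unbounded log loss for logarithmic pools of calibrated experts, with regret that grows with the horizon. Gaps between forecasting inside and outside a model are known in logistic regression [Hazan et al., 2014, Foster et al., 2018]. Building credibility in order to spend it is a classical theme [Sobel, 1985].

Several of our tools are borrowed. Lemma 1 is the soft covering argument of [Wyner, 1975], in the relative entropy form used by [Hou and Kramer, 2013]. Our audit market combines Kelly betting [Kelly, 1956] with the linear mixing of [Resnick and Sami, 2007]. Setting aside part of a gambler's record capital is a standard device [Dawid et al., 2011]. Caps on untrusted evidence are studied for a scoring problem in [arXiv:2612.49302].

## 2 Model

Items $k=1,\dots,M$ have independent parameters $\beta_k$, drawn from a known prior $P_0$. Data follow an exponential family $p(x\mid\beta)$, and $P_0$ lies in its conjugate family $\mathcal F^*$. We write $\pi$ for the prior predictive law of one datapoint, $P_x$ for the posterior given $x$, and $K(\cdot\|\cdot)$ for KL divergence. Logarithms are natural.

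**Agents and data.** An unknown set $\mathcal H$ of at most $n$ of the $N$ identities is honest. A schedule, fixed in advance and unknown to the learner, lists the honest agents who report on each item and their order. The list may be empty. Given $\beta_k$, their reports are independent draws from $p(\cdot\mid\beta_k)$.

**Attack strategies.** The attacker may insert reports under the other identities before, between or after the honest ones. These may depend on the *past*. This means all earlier items, the reports so far on the current item, and any random coins. Each identity reports at most once per item, since repeats can be discarded. Given the past, $\beta_k$ is therefore distributed as the posterior from the honest reports so far. We call this the *true posterior*.

**Learning algorithms.** The learner sees the ordered reports and their identities, announces $Q_k\in\mathcal F^*$, and then sees $\beta_k$. Let $P_k^{\mathcal H}$ be the posterior from all honest reports on item $k$.

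**Definition 1** *The **regret** is*
$$\sum_{k=1}^M E\log\frac{P^{\mathcal H}_k(\beta_k)}{Q_k(\beta_k)}=\sum_{k=1}^M E\,K(P_k^{\mathcal H}\|Q_k).$$
*$\mathrm{Reg}(n,N)$ is its infimum over algorithms of the supremum over $M$, $\mathcal H$, schedules and attacks. Algorithms may be randomized and may depend on $n$, $N$ and $P_0$.*

The requirement $Q_k\in\mathcal F^*$ comes from [Kutty and Sami, 2011], and it matters. Without it, the usual Bayesian mixture over the at most $e^W$ candidates for $\mathcal H$ has regret at most $W$.

**The exponential–Gamma model.** Here $p(x\mid\beta)=\beta e^{-\beta x}$ for $x\ge0$. The family $\mathcal F^*$ consists of the laws $\mathrm{Gamma}(\alpha,s)$, with density proportional to $\beta^{\alpha-1}e^{-s\beta}$. The prior is $\mathrm{Gamma}(a,1)$; its rate only sets the unit of measurement. A datapoint $x$ updates $(\alpha,s)$ to $(\alpha+1,s+x)$, and
$$\pi([u,\infty))=(1+u)^{-a}.\tag{1}$$
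In this model, all hidden constants depend only on $a$.

The prior represents $a$ pseudo-observations relative to the measure $d\beta/\beta$, and $a-1$ relative to Lebesgue measure. So the shapes $a\le1$ are proper conjugate priors, but they fall outside the class of [Diaconis and Ylvisaker, 1979] if one insists on a positive count relative to Lebesgue measure. The normal priors of Theorem 10 lie inside that class.

## 3 Reputation Laundering

This section applies to any family. The attack has two ingredients. The first lets an attacker manufacture an honest-looking report from honest data.

**Definition 2** *A **relay** of size $m$ is a randomized map from $z=(z_1,\dots,z_m)$ to a report $x$, such that for every $\beta$, independent inputs from $p(\cdot\mid\beta)$ give $x\sim p(\cdot\mid\beta)$.*

*Let $\beta\sim P_0$, and let $\nu$ be the marginal law of $z$. We require the law of $z$ given $(\beta,x)$ to have a density $\Lambda$ with respect to $\nu$, with $\kappa=E\sqrt\Lambda<\infty$ under the joint law of $(\beta,x,z)$.*

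Jensen's inequality gives $\kappa\ge1$. The second ingredient hides the relay's source.

**Lemma 1 (hiding lemma)** *Suppose that the law of $Y$ given $U$ has density $\Lambda(U,\cdot)$ with respect to a probability measure $\nu$. Put $Y$ in a uniformly random one of $T$ slots, and fill the others with independent draws from $\nu$. Then the joint law of $U$ and the slots has KL divergence at most $E\sqrt{\Lambda(U,Y)/T}$ from $\mathrm{law}(U)\times\nu^T$.*

**The attack.** Fix a relay, integers $g\ge2$ and $\ell\ge1$, and a set $\mathcal X$ of reports with $q=\pi(\mathcal X)>0$. Put
$$M=g^2\ell,\qquad T=\lceil4g^2(2\kappa^2)^\ell\rceil.$$
Divide the $M$ items into $g$ *phases*, each consisting of $g$ *blocks* of $\ell$ items. Each phase has its own *front* identity. Each block has its own $T$ *teams* of $m$ identities.

On each item, those teams of the block that are present report in a fixed order, followed by the front. A dishonest team acts independently on each item. It is absent with probability $1/2$, and otherwise reports a fresh draw from $\nu$. Now choose an item $k^*$ uniformly at random.

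- In a phase that does not contain $k^*$, the front is honest and all teams are dishonest.
- In the phase containing $k^*$, the front is dishonest, and one uniformly random team in each block is honest. That team is present on exactly the items of its block that precede $k^*$. On those items the front applies the relay to its reports.
- On item $k^*$, the front reports an independent draw from $\pi(\cdot\mid\mathcal X)$. It is silent afterwards.

The attack never looks at the forecasts.

**Theorem 2 (laundering bound)** *Suppose that $n\ge(m+1)g$ and $N\ge g+mg^2T$. Against this attack, every algorithm has expected regret at least $\eta/12$, where*
$$\eta=\inf_{x\in\mathcal X}\ \inf_{Q\in\mathcal F^*}\Big\{Mq\,K(P_x\|Q)+K(P_0\|Q)\Big\}.$$
*In particular, $\mathrm{Reg}(n,N)\ge\eta/12$.*

The first term in $\eta$ is the cost of doubting the roughly $Mq$ honest reports that fall in $\mathcal X$. The second is the cost of believing the one lie.

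## 4 Markets with Censoring

We now give an algorithm for the exponential–Gamma model with $N\ge n\ge2$. It uses the constants
$$\gamma=\frac{a}{4(2a+1)},\qquad \lambda=\frac{5(a+n)}{\gamma},\qquad C=\max\big\{1,(nW^{-a})^{1/(1+a)}\big\}.$$

### 4.1 Architecture

To match the lower bound, we let an identity risk about $C$ times what it has earned. In a single market this would be dangerous, since one attacker could collect another's losses and have them multiplied again. We therefore feed the reports to two modules.

- The *audit market* measures each identity's contribution and converts part of it into a *deposit* $d_i$, which cannot be transferred. Its distributions are mixtures and are never announced.
- The *censored market* produces the forecast. It censors each report at a level set by the reporter's deposit, and records gains in an *account* $R_i$.

Deposits and accounts start at 0 and change only between items.

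### 4.2 The Audit Market

Each identity has a reputation $r_i$, initially $r^0=\log(n/N)$, and a stake $y_i=e^{r_i}/(1+e^{r_i})$. On each item the market starts at $\tilde P=P_0$. When $i$ reports $x$, we set
$$\tilde\pi(x)=\int p(x\mid\beta)\tilde P(\beta)\,d\beta,\qquad \tilde G(\beta)=\log\frac{p(x\mid\beta)}{\tilde\pi(x)},\qquad \tilde P\leftarrow(1-y_i+y_ie^{\tilde G})\,\tilde P.$$
Thus $\tilde P$ remains a finite mixture of Gamma densities.

When $\beta_k$ is revealed, we add the *score* $\tilde G(\beta_k)$ to $r_i$. Then, as long as $r_i\ge d_i+2$, we move one unit from $r_i$ to $d_i$.

**Lemma 3** *Let $V$ be the total deposit of the dishonest identities after the last item. For every $u\ge0$, $\Pr(V>4W+2u)\le e^{-u}$.*

**Definition 3** *Let $\mathrm{Gamma}(\alpha^*,s^*)$ denote the true posterior just before a report. An honest report has **weight** $w=1/\alpha^*$. Its **age** $\tau$ is the total weight of the same agent's earlier reports.*

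Weights and ages are determined by the schedule, and $1/(a+n)\le w\le1/a$. Put $\tau_0=(2/\gamma)(\log(N/n)+2)$.

**Lemma 4** *When an honest agent $i$ makes a report of age $\tau\ge\tau_0$, we have $\Pr(d_i<\gamma\tau/4)\le e^{-\gamma\tau/2}$.*

### 4.3 The Censored Market

On each item this market starts at $(\alpha,s)=(a,1)$. Each report $x$ receives a *cap* $c\ge0$ and moves the state to
$$(\alpha+1,\ s+x)\quad\text{if }x<c,\qquad\qquad(\alpha,\ s+c)\quad\text{if }x\ge c.$$
This is Bayes' rule for an observation censored at $c$. A cap of 0 ignores the report. The final state is the forecast $Q_k$.

The *gain* $G$ of a report is the log ratio of the new density to the old one at $\beta_k$. It is added to the reporter's account.

Caps are set using three notions.

- Identity $i$ is *in good standing* if $R_i\ge-d_i$ and it has made fewer than $\lambda d_i$ earlier reports.
- Identity $i$ is *senior* if $d_i>6W$.
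- The *alarm* is on if the posterior mean computed from the seniors' earlier reports on this item, taken uncensored, exceeds $2\log W$.

If $i$ is in good standing, and either $i$ is senior or the alarm is off, then its cap is $A(d_i)$, where
$$A(d)=Cd\,\max\{1,\ d/(6W)\}^{4/a}.$$
Otherwise its cap is 0.

The cap can grow quickly beyond $6W$ because, by Lemma 3, seniors are almost certainly honest. The alarm stops an attacker from waiting for an item with very large $\beta_k$, on which a lie would be unusually costly.

Let $h(\alpha)$ be the mutual information between $\beta\sim\mathrm{Gamma}(\alpha,s)$ and one datapoint. By scaling, it does not depend on $s$. Memorylessness then makes the price of censoring simple.

**Lemma 5** *We have $0<h(\alpha)\le1/\alpha$. For an honest report, whatever the market state,*
$$E[e^{-G}\mid\text{past}]=1,\qquad E[G\mid\text{past}]\ge h(\alpha^*)\Pr(x<c\mid\text{past}).$$

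### 4.4 Damage and Information Loss Bounds

The gains on item $k$ sum to $\log(Q_k(\beta_k)/P_0(\beta_k))$. By the chain rule, $E\log(P_k^{\mathcal H}(\beta_k)/P_0(\beta_k))$ is the sum of $h(\alpha^*)$ over the honest reports on that item. Lemma 5 therefore gives
$$\text{regret}\ \le\ \underbrace{\sum_{\text{honest reports}}w\Pr(x\ge c)}_{\text{information loss}}\ +\ \underbrace{E\sum_{j\notin\mathcal H}(-R_j)}_{\text{damage}}.\tag{2}$$
The next two bounds hold for every $M$, honest set, schedule and attack.

**Theorem 6** *The information loss is $O(W+nC^{-a}W^{1-a})$ if $a<1$, and $O(W+n\log W)$ if $a\ge1$.*

**Theorem 7** *The damage is at most $O(CW\log W)$.*

## 5 Proving the Regret Bounds

To apply Theorem 2 we need a relay. We also need to know that no Gamma forecast serves well both when a large report is true and when it is false.

**Lemma 8** *In the exponential–Gamma model:*

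*(i) Reporting a uniformly random point of $[0,z_1+z_2]$ is a relay of size 2.*

*(ii) There are $\varepsilon,x_0>0$, depending only on $a$, such that for all $x\ge x_0$ and $Q\in\mathcal F^*$, either $K(P_x\|Q)\ge\varepsilon$ or $K(P_0\|Q)\ge ax/4$.*

With $\mathcal X=[X,\infty)$, the learner must pay about $MX^{-a}$ for doubt or about $X$ for belief. These balance at $X=M^{1/(1+a)}$, and the attack can sustain $M$ of order $nW$.

**Theorem 9** *Fix $a>0$, consider the exponential–Gamma model, and let $\rho=(nW)^{1/(1+a)}+W$.*

*(i) For all $N\ge n\ge2$, the algorithm of Section 4 has regret $O(\rho\log W)$ over any number of items.*

*(ii) There is $n_0(a)$ such that $\mathrm{Reg}(n,N)=\Omega(\rho)$ for all $n\ge n_0(a)$ and $N\ge n^5$.*

Laundering also works with light tails, provided that the prior is wide.

**Theorem 10** *Let the data be $\mathcal N(\beta,1)$, let $P_0=\mathcal N(0,\sigma^2)$ with $\sigma\ge2$, and let $\mathcal F^*$ be the normal laws. If $n\ge6$ and $N\ge30n\sigma^4$, then*
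$$\mathrm{Reg}(n,N)=\Omega(n\min\{n,\sigma\}),$$
*with an absolute constant.*

At $\sigma=n$, the regret per honest agent is $\Omega(n)$, although a report carries only $O(\log n)$ nats of information.

## 6 Conclusion and Future Work

In the exponential–Gamma model, range bounds are not needed for regret to be independent of the number of items. But for prior shapes $a<1$, no algorithm with conjugate forecasts keeps the regret near-linear in the number of honest agents. We have determined the exponent for every shape.

A factor $\log W$ separates our two bounds, and we have not optimized the condition $N\ge n^5$. We prove no upper bound to match Theorem 10. The attack relies on honest agents who appear only briefly, so it says nothing about full participation. It would be interesting to know for which other families Theorem 2 is tight.

## A Proofs of Theorems

### A.1 Proofs for Section 3

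**Proof of Lemma 1.** The joint law has density $T^{-1}\sum_j\Lambda(U,Y_j)$ with respect to the product law. By symmetry, we may compute its expected logarithm with $Y$ in the first slot. Given $(U,Y)$, each of the other terms has mean 1. Jensen's inequality bounds the divergence by $E\log(1+\Lambda(U,Y)/T)$. Finally, $\log(1+t)\le\sqrt t$ for $t\ge0$. ∎

**Proof of Theorem 2.** The attack uses $g+mg^2T$ identities, of which $g-1+mg$ are honest. Fixing its random choices gives a legal honest set, schedule and attack, so it suffices to bound the average regret. We may also fix the algorithm's coins.

Fix an item $k$ in one of the first $\lfloor g/2\rfloor$ phases. Let *Late* be the event that $k^*$ lies in a later phase, and *Now* the event that $k^*=k$. Then $\Pr(\textit{Late})\ge1/2$ and $\Pr(\textit{Now})=1/M$. Let $v$ be everything the algorithm sees before the front reports on item $k$. Let $\mu_0$ and $\mu_1$ be the laws of $v$ given *Late* and *Now*, respectively.

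*The two laws overlap.* Earlier phases have the same law under both. Under both, the blocks of the current phase are independent of one another and of earlier phases.

Consider one such block, restricted to items up to $k$. Let $U$ list the parameters and the front's reports on its items before $k$. By the relay property, $U$ has the same law under $\mu_0$ and $\mu_1$.

A dishonest team's record is independent of $U$. Its entries are independent, with law $\frac12\delta_{\rm absent}+\frac12\nu$. Relative to this product law, the honest team's record under $\mu_1$ has a product density given $U$. Each item before $k$ contributes the factor $2\Lambda\mathbf 1\{\text{present}\}$. Item $k$, if it lies in the block, contributes $2\cdot\mathbf 1\{\text{absent}\}$.

The expected square root of this density is at most $(\sqrt2\kappa)^\ell$. By Lemma 1, the block contributes at most $(\sqrt2\kappa)^\ell/\sqrt T\le1/(2g)$ to $K(\mu_1\|\mu_0)$. Hence $K(\mu_1\|\mu_0)\le1/2$. By Pinsker's inequality, the measure $\mu_0\wedge\mu_1$ has mass at least $1/2$.

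*The regret on item $k$.* Let $x$ be the front's report and $Q_{v,x}$ the forecast. Given *Late*, $x\sim\pi$ independently of $v$, and $P_k^{\mathcal H}=P_x$. Given *Now*, $x\sim\pi(\cdot\mid\mathcal X)$ independently of $v$, and $P_k^{\mathcal H}=P_0$. Since divergences are nonnegative, the expected regret on item $k$ is at least
$$\int(\mu_0\wedge\mu_1)(dv)\int_{\mathcal X}\pi(dx)\left[\frac12K(P_x\|Q_{v,x})+\frac1{Mq}K(P_0\|Q_{v,x})\right]\ \ge\ \frac12\cdot q\cdot\frac{\eta}{2Mq}=\frac{\eta}{4M}.$$
There are at least $M/3$ such items, and the remaining items contribute nonnegative regret. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 3.** Let $B(r)=\log(1+e^r)$. Let $\Phi_i$ be $B(r_i)$ plus the total amount by which transfers to the deposit have lowered $B(r_i)$. Since
$$B(r_i+\tilde G)-B(r_i)=\log(1-y_i+y_ie^{\tilde G}),$$
the changes on each item telescope. Writing $\tilde P_k$ for the final audit density on item $k$, we have at the end
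$$\sum_i\Phi_i=NB(r^0)+\sum_k\log\frac{\tilde P_k(\beta_k)}{P_0(\beta_k)}.$$

We have $B'(r)\ge1-e^{-r}$. So a transfer made at deposit $d$ lowers $B$ by at least $1-e^{-(d+1)}\ge1/2$. Thus $\Phi_j\ge d_j/2$ for dishonest $j$. For honest $i$, use $B(r)\ge r$ and $\sum_{d\ge0}e^{-(d+1)}<1$ to get
$$\Phi_i\ge r_i+d_i-1=r^0-1+(\text{sum of }i\text{'s scores}).$$
Now $NB(r^0)\le n\le W$ and $|\mathcal H|(1-r^0)\le W$. It follows that $V/2\le2W+\log\prod_kF_k$, where
$$F_k=\frac{\tilde P_k(\beta_k)}{P_0(\beta_k)}\prod_{\text{honest }i\text{ on item }k}\frac{\tilde\pi_i(x_i)}{p(x_i\mid\beta_k)}.$$

Condition on the earlier items and all coins. Multiplying $F_k$ by the joint density of $\beta_k$ and the honest reports leaves $\tilde P_k(\beta)\prod_i\tilde\pi_i(x_i)$. Here $\tilde P_k$ is a density determined by the honest reports, and each $\tilde\pi_i$ is a density determined by those before $i$. Integrating over $\beta$, and then over the reports from last to first, gives 1. Hence $E\prod_kF_k=1$, and Markov's inequality finishes the proof. ∎

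**Proof of Lemma 4.** Condition on the past before an honest report. Let $\beta,\beta'$ be independent draws from the true posterior. Then $\xi=\beta/(\beta+\beta')$ has law $\mathrm{Beta}(\alpha^*,\alpha^*)$, and
$$\int\sqrt{p(x\mid\beta)p(x\mid\beta')}\,dx=2\sqrt{\xi(1-\xi)}.$$
Two applications of Cauchy–Schwarz give
$$Ee^{-\tilde G/2}=\int\sqrt{\tilde\pi(x)}\;E_\beta\sqrt{p(x\mid\beta)}\,dx\le\Big(E\,2\sqrt{\xi(1-\xi)}\Big)^{1/2}\le\Big(1-\frac1{2\alpha^*+1}\Big)^{1/4}.$$
Since $\alpha^*\ge a$, this is at most $e^{-\gamma w}$.

Let $S$ be the sum of the agent's earlier scores. They belong to distinct items, so iterating gives $Ee^{-S/2}\le e^{-\gamma\tau}$. Hence $\Pr(S\le\gamma\tau)\le e^{-\gamma\tau/2}$.

At the start of each item, $r_i+d_i=r^0+S$ and $r_i<d_i+2$. So if $S>\gamma\tau$ and $\tau\ge\tau_0$, then $d_i>(\gamma\tau+r^0-2)/2\ge\gamma\tau/4$. ∎

**Proof of Lemma 5.** Take $s=1$. The predictive density $\alpha(1+x)^{-\alpha-1}$ has entropy $1+1/\alpha-\log\alpha$. The entropy of $x$ given $\beta$ is $1-E\log\beta$. By Jensen's inequality,
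$$h(\alpha)=1/\alpha+E\log\beta-\log\alpha\le1/\alpha.$$
It is positive because $x$ and $\beta$ are dependent.

The cap and the market state are determined by the past. Let $\bar x=\min\{x,c\}$. By Bayes' rule, $e^G$ is the likelihood of $\bar x$ under $\beta_k$ divided by the market's predictive density of $\bar x$. Integrating over $\bar x$ for fixed $\beta_k$ gives $Ee^{-G}=1$.

Replacing the market's predictive density by the true one can only lower $EG$, by Gibbs' inequality. So, conditionally on the past,
$$EG\ge I(\beta;\bar x)=h(\alpha^*)-I(\beta;x\mid\bar x).$$
If $x<c$, then $\bar x$ determines $x$. Given $x\ge c$, the parameter has law $\mathrm{Gamma}(\alpha^*,s^*+c)$, and $x-c$ is exponential with rate $\beta$. Hence $I(\beta;x\mid\bar x)=h(\alpha^*)\Pr(x\ge c)$. ∎

The next two proofs use the following facts about one honest agent. Its reports of age at most $u$ have total weight at most $u+1/a$. Also, for nonincreasing $f\ge0$,
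$$\sum_{\text{reports of age }\tau\ge u}wf(\tau)\le\frac{f(u)}a+\int_u^\infty f.\tag{3}$$
Both hold because the intervals $[\tau,\tau+w)$ are disjoint and have length at most $1/a$. Put $\tau_1=24W/\gamma$, and note that $\tau_1\ge\tau_0$ and $\gamma\tau_0/4\ge1$.

**Proof of Theorem 6.** Consider a report of age $\tau\ge\tau_0$ by an honest agent $i$. Lemma 5 gives $Ee^{-R_i}=1$. By Markov's inequality and Lemma 4, with probability at least $1-2e^{-\gamma\tau/4}$,
$$d_i\ge\gamma\tau/4\quad\text{and}\quad R_i\ge-\gamma\tau/4.\tag{4}$$
The agent has made at most $(a+n)\tau$ earlier reports, which under (4) is less than $\lambda d_i$. So (4) implies good standing. If $\tau>\tau_1$, it also implies seniority.

Next we bound the probability of the alarm. By Lemma 3, some attacker is ever senior with probability at most $e^{-W}$. Otherwise the alarm is computed from the preceding honest seniors, a set that is fixed before the item starts. Let $\hat\beta$ be the posterior mean given their reports. Jensen's inequality gives $Ee^{\hat\beta/2}\le Ee^{\beta/2}=2^a$. So the alarm is on with probability at most $e^{-W}+2^a/W=O(1/W)$.

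Together with (1), this shows that
$$\Pr(x\ge c)\le2e^{-\gamma\tau/4}+A(\gamma\tau/4)^{-a}+\mathbf 1\{\tau\le\tau_1\}\,O(1/W).$$
Count the reports of age below $\tau_0$ as entirely lost, and apply (3) to the others. The agent contributes
$$O\Big(\tau_0+\int_1^\infty A(u)^{-a}\,du\Big).$$
The integral is $O(C^{-a}W^{1-a})$ for $a<1$, and $O(\log W)$ for $a\ge1$. Summing over agents and using $n\tau_0=O(W)$ proves the theorem. ∎

**Proof of Theorem 7.** Call an attacker's report a *trade* if its cap is positive. Below, $d_j$ denotes the final deposit. By good standing, an attacker who trades has $d_j\ge1$ and makes at most $(\lambda+1)d_j$ trades. So at most $V$ attackers trade, and by Lemma 3 the expected number of trades is $O(nW)$.

*Step 1: only the last trade matters.* Before its last trade, attacker $j$ has $R_j\ge-d_j$. A trade with cap $c$ at state $(\alpha,s)$ multiplies the density by
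$$\frac{\beta e^{-\beta x}(s+x)^{\alpha+1}}{\alpha s^\alpha}\ge\frac{\beta s}{\alpha}\,e^{-\beta c}\quad\text{if }x<c,$$
and by at least $e^{-\beta c}$ otherwise. Also $\alpha\le a+n+V$. Therefore, with $\beta$ and $s$ taken at the last trade,
$$-R_j\le d_j+\beta A(d_j)+\log(a+n+V)+\log^+\frac1{\beta s}.\tag{5}$$
The attacker chooses when to trade, so we need bounds on $\beta$ and $1/(\beta s)$ that hold for all trades at once.

*Step 2: few items are irregular.* Call an item *regular* if every honest report on it comes from a senior and has $x<c$. By (1) and (4), a report of age $\tau>\tau_1$ violates this with probability at most
$$2e^{-\gamma\tau/4}+A(\gamma\tau/4)^{-a}\le2e^{-\gamma\tau/4}+(\tau/\tau_1)^{-4}.$$
For younger reports, bound the probability by 1. The square root is subadditive, and every honest report has $1\le(a+n)w$. So (3) gives
$$\sum_k\Pr(k\text{ irregular})^{1/2}\le n(a+n)\,O(\tau_1)=O(W^3).\tag{6}$$

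*Step 3: one variable controls all trades.* Define
$$Z=e+\sum_{k\text{ irregular}}\big(e^{\beta_k/4}+\beta_k^{-a/4}\big)+\sum_{\text{trades}}\big(e^{\beta/2-\alpha^*/s^*}+(\beta s^*)^{-a/2}\big).$$
Under the prior, $e^{\beta/2}$ and $\beta^{-a/2}$ are integrable. By Cauchy–Schwarz and (6), the first sum has expectation $O(W^3)$.

Whether a trade occurs is determined by the past. Given the past, $\beta\sim\mathrm{Gamma}(\alpha^*,s^*)$ with $\alpha^*\ge a$ and $s^*\ge1$. Hence, conditionally,
$$Ee^{\beta/2}=\Big(1-\frac1{2s^*}\Big)^{-\alpha^*}\le e^{\alpha^*/s^*},\qquad E(\beta s^*)^{-a/2}\le\frac{\Gamma(a/2)}{\Gamma(a)}.$$
So the second sum has expectation $O(nW)$, and $EZ=O(W^3)$. Since $\log^2$ is concave on $[e,\infty)$, we obtain $\|\log Z\|_2=O(\log W)$.

For a trade on an irregular item, $\beta\le4\log Z$ and $1/(\beta s)\le1/\beta\le Z^{4/a}$.

For a trade on a regular item, all earlier honest reports were added to $s$ in full, so $s\ge s^*$. Hence $1/(\beta s)\le Z^{2/a}$. Also $\beta\le2\alpha^*/s^*+2\log Z$, and always $\alpha^*/s^*\le a+n$. If $V\le6W$, no attacker is senior. Then the alarm was off at the trade, and it was computed from exactly the earlier honest reports. In that case $\alpha^*/s^*\le2\log W$.

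Thus every trade satisfies $\log^+(1/(\beta s))\le(4/a)\log Z$ and
$$\beta\le b:=4\log W+4\log Z+2(a+n)\mathbf 1\{V>6W\}.$$
Since $\Pr(V>6W)\le e^{-W}$ and $W\ge n$, we have $\|b\|_2=O(\log W)$.

*Step 4: summing.* The ratio $A(d)/d$ is nondecreasing, so $\sum_{j\notin\mathcal H}A(d_j)\le A(V)$. Summing (5) over the attackers who trade gives
$$\sum_{j\notin\mathcal H}(-R_j)\le A(V)\,b+V\Big(1+\log(a+n+V)+\frac4a\log Z\Big).$$
By Lemma 3, every fixed moment of $V/W$ is $O(1)$. In particular, $\|V\|_2=O(W)$, $\|A(V)\|_2=O(CW)$ and $\|\log(a+n+V)\|_2=O(\log W)$. Cauchy–Schwarz now bounds the expectation by $O(CW\log W)$. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 8.** (i) Let $S=z_1+z_2$. Given $\beta$, the variables $x$ and $S-x$ are independent exponentials of rate $\beta$. So $x$ has the required law.

The ratio $z_1/S$ is uniform and independent of $(\beta,S,x)$. Hence $\Lambda$ is a ratio of densities of $S$. Under $\nu$, the density of $S$ is $a(a+1)S(1+S)^{-a-2}$. Therefore
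$$\Lambda=\frac{\beta e^{-\beta(S-x)}(1+S)^{a+2}}{a(a+1)S}\,\mathbf 1\{S>x\}=O\Big(\frac\beta S+\beta S^{a+1}\Big)=O\Big(\frac{\beta^2}{\xi}+\xi^{a+1}\beta^{-a}\Big).$$
Here $\xi=\beta S\sim\mathrm{Gamma}(2,1)$ is independent of $\beta$. Since $E\xi^{-1/2}$ and $E\beta^{-a/2}$ are finite, so is $E\sqrt\Lambda$.

(ii) Write $Q=\mathrm{Gamma}(\alpha,s)$ with $s=(1+x)u$. By scaling,
$$K(P_x\|Q)=K\big(\mathrm{Gamma}(a+1,1)\,\|\,\mathrm{Gamma}(\alpha,u)\big).$$
This is a continuous convex function of $(\alpha,u)$ that vanishes only at $(a+1,1)$. It is at least some $\varepsilon>0$ on the boundary of the box $[a+\frac12,a+\frac32]\times[\frac12,2]$. By convexity, the same holds outside the box. Inside the box,
$$K(P_0\|Q)=E_{P_0}\log P_0(\beta)-\alpha\log s+\log\Gamma(\alpha)-(\alpha-1)E_{P_0}\log\beta+as.$$
This is at least $ax/2-O(\log(2+x))$, which exceeds $ax/4$ for large $x$. ∎

**Proof of Theorem 9.** (i) The choice of $C$ gives
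$$nC^{-a}W^{1-a}\le CW=\max\{W,(nW)^{1/(1+a)}\}\le\rho.$$
Now combine (2) with Theorems 6 and 7.

(ii) We bound $\mathrm{Reg}(n,N)$ below by each term of $\rho$ separately.

*The first term.* Use the relay of Lemma 8, with
$$g=\lfloor n/3\rfloor,\qquad\ell=\Big\lfloor\frac{\log N}{5\log(2\kappa^2)}\Big\rfloor.$$
Then $T\le5g^2N^{1/5}$, so $g+2g^2T\le11g^4N^{1/5}\le n^4N^{1/5}\le N$. For large $n$, Theorem 2 applies with $M=\Omega(n^2\log N)=\Omega(nW)$. Take $\mathcal X=[X,\infty)$ with $X=M^{1/(1+a)}\ge x_0$. By (1) and Lemma 8,
$$\eta\ge\min\{\varepsilon M(1+X)^{-a},\ aX/4\}=\Omega\big((nW)^{1/(1+a)}\big).$$

*The second term.* For an honest report $x$, let $\kappa_0=E\sqrt{p(x\mid\beta)/\pi(x)}\ge1$. The ratio is $O(\beta+(\beta x)^{a+1}\beta^{-a})$, so $\kappa_0$ is finite, as in Lemma 8.

Form $n$ groups of $T'=\lfloor N/n\rfloor$ identities, and make one uniformly random member of each group honest. Each group reports, in a fixed order, on its own $\ell'=\lfloor\log T'/(2\log(2\kappa_0))\rfloor$ items. Dishonest members report independent draws from $\pi$.

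Let $\mu_1$ be the joint law of all reports and parameters. Let $\mu_0$ be the law in which all reports are independent draws from $\pi$, independent of the parameters. Apply Lemma 1 to each group, with $U$ its list of parameters. This gives $K(\mu_1\|\mu_0)\le n\kappa_0^{\ell'}/\sqrt{T'}\le n$.

Let $F=\sum_k\log(Q_k(\beta_k)/P_0(\beta_k))$. Then $E_{\mu_0}e^F=1$, so the Donsker–Varadhan inequality gives
$$E_{\mu_1}F\le K(\mu_1\|\mu_0)+\log E_{\mu_0}e^F\le n.$$
The honest posterior gains $h(a)$ over the prior on each of the $n\ell'$ items. So the average regret is at least $n(h(a)\ell'-1)$. This is $\Omega(W)$ for large $n$, since $T'\ge n^4$. ∎

**Proof of Theorem 10.** Let $\bar z=(z_1+z_2)/2$, and let the relay report $\bar z$ plus independent $\mathcal N(0,1/2)$ noise. The output has law $\mathcal N(\beta,1)$ given $\beta$.

The difference $z_1-z_2$ is independent of $(\beta,\bar z,x)$. Given $(\beta,x)$, the variable $\bar z$ is normal with variance $1/4$. Marginally it is $\mathcal N(0,v)$, with $v=\sigma^2+1/2$. Thus $\Lambda\le2\sqrt v\,e^{\bar z^2/(2v)}$, which gives $\kappa^2\le4\sqrt v\le5\sigma$.

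Take $\ell=1$, $g=\lfloor\min\{n/3,\sigma\}\rfloor\ge2$ and $\mathcal X=\mathbb R$. Let $f(t)=(t-1-\log t)/2$. The divergence $K(P\|Q)$ between normal laws is at least $f(\operatorname{Var}P/\operatorname{Var}Q)$. There are two cases.

- If $\operatorname{Var}Q\ge2$, then $K(P_x\|Q)\ge f(1/2)>0$, because $\operatorname{Var}P_x\le1$.
- Otherwise, $K(P_0\|Q)\ge f(\sigma^2/2)=\Omega(\sigma^2)$.

Hence $\eta=\Omega(g^2)$.

One copy of the attack uses at most $3g$ honest agents and $83g^4\sigma$ identities. Run $\lfloor n/(3g)\rfloor$ independent copies in succession, on disjoint identities. Together they need at most $28ng^3\sigma\le N$ identities. During each copy, the earlier copies can be treated as coins of the algorithm, so Theorem 2 applies to each. The total regret is $\Omega(ng)$. ∎

## B Notation

| Symbol | Meaning |
|---|---|
| $N,\ n,\ M$ | number of identities, bound on honest agents, number of items |
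| $W$ | $n\log(eN/n)$ |
| $P_0,\ P_x,\ \pi$ | prior, posterior given one report, prior predictive |
| $\mathcal F^*$ | conjugate family, in which forecasts must lie |
| $a$ | shape of the Gamma prior |
| $m,\ \kappa$ | size and constant of a relay |
| $g,\ \ell,\ T$ | phases (also blocks per phase), items per block, teams per block |
| $(\alpha,s)$, $(\alpha^*,s^*)$ | state of the censored market, true posterior |
| $r_i,\ d_i,\ R_i$ | reputation, deposit, account |
| $\tilde G,\ G$ | audit score, gain in the censored market |
| $w,\ \tau$ | weight and age of an honest report |
| $V$ | final total deposit of the attackers |
| $c,\ A(d)$ | cap on a report, cap allowed by deposit $d$ |
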